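# Long-time Hamiltonian learning via a single randomly rotated state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total quantum covariance matrix (TQCM) measures how much one trajectory reveals about the couplings of a Hamiltonian. An equal superposition of all energy eigenstates makes it well conditioned, but this state is defined through the unknown Hamiltonian. We ask how much is lost by choosing the initial state blindly. Take any $n$-qubit Hamiltonian with simple spectrum and no three equally spaced levels, any $l$ Pauli strings, and any pure state. We prove that after one layer of Haar-random single-qubit gates, drawn once, the long-time TQCM has smallest eigenvalue at least $(\delta/2l)^C$ with probability $1-\delta$, for an absolute constant $C$. No locality, thermalization or randomness of the Hamiltonian is assumed. For product states and geometrically local strings, any given diagonal entry of the inverse TQCM is at most $l\,\mathrm{polylog}\,l$ with constant probability. This is optimal up to logarithms: on a two-body spin chain, every product state has an entry of order $l$. The observation time is set by the level spacings and is exponential in $n$, but polynomially many two-copy measurements recover the couplings.

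## 1 Introduction

A quantum device can be characterized by preparing a state, letting it evolve, and fitting a Hamiltonian to the observed motion. When many different states can be prepared, this problem has efficient solutions with rigorous guarantees [1]. Much less is known when every experiment starts from the same state, since a single trajectory can be blind to some combinations of couplings.

Rattacaso, Passarelli and Lucignano [2] quantified this blindness with the total quantum covariance matrix (TQCM), a time-integrated version of the correlation matrix of Qi and Ranard [3]. They bounded the reconstruction error in terms of its inverse. They also argued that the best initial state is an equal superposition $\psi_{\rm opt}$ of all energy eigenstates, which minimizes the inverse participation ratio (IPR). Since $\psi_{\rm opt}$ depends on the unknown Hamiltonian, they suggested approaching it adaptively.

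This raises a question. *How much information is lost, for the worst Hamiltonian, if $\psi_{\rm opt}$ is replaced by one easily prepared state chosen without any knowledge of the system?* The IPR suggests an exponential loss, because a random product state can occupy an exponentially small fraction of the eigenstates.

Earlier results do not settle the question. Li, Zou and Hsieh [4] showed that one quench generically determines a local Hamiltonian, but their stability bound uses many initial states and the eigenstate thermalization hypothesis. Baran and Heightman [5] noted that a random product state almost surely overlaps every eigenstate, and analyzed the short-time Fisher matrix averaged over many such states. Inverse-polynomial conditioning is known for broad ensembles of local Hamiltonians probed with polynomially many product states [6]. It is also known for smoothed two-body Hamiltonians under restricted state preparation [7], including a five-parameter family learned from one input. For arbitrary Hamiltonians with nondegenerate gaps, random product states equilibrate [8] and acquire extensive entropy on average over subsystems [9]. These facts do not prevent some combination of couplings from being almost invisible.

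In this paper we show that the loss is only polynomial, for every nonresonant Hamiltonian and every family of Pauli strings. For product states and lattice interactions, we determine the worst-case loss on a single coupling up to logarithms. To our knowledge, these are the first single-trajectory conditioning bounds that hold uniformly over all nonresonant Hamiltonians. Like the delocalization argument of Ref. [2], they concern long observation times, whereas Refs. [1, 6, 7] also work at short times.

The main difficulty is that the least visible operator depends on the random state, so bounds for each fixed operator are not enough. We overcome it with a quantum recurrence inequality that holds simultaneously on a whole space of operators.

## 2 Learning from one trajectory

Let $L_1,\dots,L_l$ be distinct nonidentity Pauli strings on $n$ qubits, and put $L_0=\mathbb 1$ and $m=l+1$. The system evolves under $H=\sum_\alpha E_\alpha|\alpha\rangle\langle\alpha|$ from a pure state $\rho=|\psi\rangle\langle\psi|$. In the learning problem $H=\sum_j h_jL_j$, although Theorems 1 and 2 do not need this.

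We normalize the TQCM of Ref. [2] by the number of time steps and let the step tend to zero:

$$
V_{ij}=-\frac1T\int_0^T \mathrm{Tr}\big([L_i,\rho(t)][L_j,\rho(t)]\big)\,dt .
$$

For $a\in\mathbb R^l$ and $A=\sum_j a_jL_j$, this gives

$$
a^{\mathsf T}Va=\frac2T\int_0^T\big(\langle A^2\rangle_t-\langle A\rangle_t^2\big)\,dt. \tag{1}
$$

Reading $V$ as an information matrix, we define the uncertainty $\chi_j$ on the coupling $h_j$, with all other couplings unknown, by

$$
1/\chi_j=\min\{a^{\mathsf T}Va:\ a_j=1\}.
$$

When $V$ is invertible, $\chi_j=(V^{-1})_{jj}$.

Our spectral assumption is that

$$
\Delta=\min\{|E_\alpha-2E_\beta+E_\gamma| :\ \alpha,\beta,\gamma\text{ not all equal}\}
$$

is positive. Equivalently, the spectrum is simple and no three levels are equally spaced. This is weaker than the nonresonance condition of Ref. [2], which holds for almost every nearest-neighbour Hamiltonian [9].

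Let $p_\alpha=|\langle\alpha|\psi\rangle|^2$, and let $\bar\rho=\sum_\alpha p_\alpha|\alpha\rangle\langle\alpha|$ be the dephased state. Its covariance matrix $\Gamma$ is defined by

$$
\Gamma[a]\equiv a^{\mathsf T}\Gamma a=\mathrm{Tr}(\bar\rho A^2)-\mathrm{Tr}(\bar\rho A)^2 .
$$

**Lemma 1.** *If $\Delta>0$ and $T\ge24\pi/\Delta$, then $\frac12\Gamma\preceq V\preceq3\Gamma$ for every pure initial state.*

The proof is in Appendix A. For $\psi_{\rm opt}$ the dephased state is maximally mixed, so $\Gamma=\mathbb 1$ and every $\chi_j\le2$. This is our benchmark.

## 3 Uncertainty bounds

Fix any pure state $\phi$ and prepare

$$
|\psi\rangle=U_1\otimes\cdots\otimes U_n|\phi\rangle, \tag{2}
$$

where the $U_v$ are independent Haar-random elements of $SU(2)$. The gates are drawn once and reused in every experiment. Throughout, $0<\delta<1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $H$ with $\Delta>0$, every $T\ge24\pi/\Delta$, every family of $l$ Pauli strings and every $\phi$,*

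$$
\lambda_{\min}(V)\ge\Big(\frac{\delta}{2l}\Big)^{C}
$$

*with probability at least $1-\delta$. The same bound holds for $\Gamma$ when $\{|\alpha\rangle\}$ is an arbitrary fixed orthonormal basis.*

The strings may have any weight. The constant from our proof is very large, and we have not optimized it. Few-body strings allow a much better bound.

Let $S_j$ be the support of $L_j$. Write $i\succeq j$ if $L_i$ agrees with $L_j$ on $S_j$, and let $d_j$ be the number of such $i$, including $j$. For finite-range strings on a lattice, $d_j$ is bounded by a constant.

**Theorem 2.** *Let $\Delta>0$ and $T\ge24\pi/\Delta$. Suppose that $\phi$ is a product state and that all strings have weight at most $k$. For each fixed $j$, with probability at least $1-\delta$, the matrix $V$ is invertible and*

$$
\chi_j\le C_k\,d_j^2\,\frac l\delta\ln^k\frac{2l}\delta,
\qquad
\mathrm{Tr}\,V^{-1}\le C_k\Big(\sum_i d_i^2\Big)\frac l\delta\ln^k\frac{2l}\delta,
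$$

*where $C_k$ depends only on $k$.*

Section 5 shows that the factors $l$ and $1/\delta$ are each necessary. The bounds also control the number of experiments.

**Corollary.** *Let $H=\sum_jh_jL_j$ with known strings, $|h_j|\le1$ and $\Delta>0$, and let a time $T\ge24\pi/\Delta$ be given. For $0<\varepsilon<1$, the vector $h$ can be estimated to Euclidean error $\varepsilon$, with probability at least $1-\delta$, from $\mathrm{poly}(l,1/\varepsilon,1/\delta)$ shots. Each shot jointly measures two copies of the single state (2), evolved without control for times at most $T+1$.*

We prove Theorem 2 in the next section, Theorem 1 in Appendix B, and the corollary in Appendix C.

## 4 Information and recurrence

We must show that an operator which nearly annihilates $\bar\rho$ has small coefficients. The guiding idea is classical recurrence [10]: under a measure-preserving flow, a random initial point rarely lies in a region that its own trajectory seldom visits. We need a quantum version that covers a whole space of operators. It must also survive the erasure of a few qubits, because erasure is how we will read off coefficients.

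Let $\mathcal E_v$ be the channel that replaces qubit $v$ by the maximally mixed state. For a set $S$ of $s$ qubits, define

$$
\tau_S=\Big(\prod_{v\in S}\mathcal E_v\Big)(\rho),\qquad q_\alpha=\langle\alpha|\tau_S|\alpha\rangle .
$$

The state $\tau_S$ is the average of $\rho$ over the gates in $S$. Hence it depends only on the gates outside $S$, and $\mathbb E\,\tau_S=2^{-n}\mathbb 1$.

**Lemma 2.** *Fix $\alpha$ and $R\ge1$. Condition on the gates outside $S$, and suppose that $q_\alpha>0$. Then*

$$
\Pr(q_\alpha>Rp_\alpha)\le3^sR^{-1/4}.
$$

*If $\phi$ is a product state, then also $\mathbb E\min(R,q_\alpha/p_\alpha)\le(1+\ln R)^s$.*

*Proof.* Label the qubits of $S$ by $1,\dots,s$. Identify $SU(2)$ with the unit sphere of $\mathbb R^4$ through $U=u_0+i\vec u\cdot\vec\sigma$. The amplitude $f=\langle\alpha|\psi\rangle$ is then real-linear in each gate. Let $f_r$ be the maximum of $|f|$ over $U_{r+1},\dots,U_s$. Thus $f_0^2\ge q_\alpha$ and $f_s^2=p_\alpha$.

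Given $U_1,\dots,U_{r-1}$, choose gates $U_r^*,\dots,U_s^*$ attaining $f_{r-1}$, and let $\vartheta$ be the phase of $f$ there. Keep $U^*_{r+1},\dots,U_s^*$ fixed. The real-linear function $U_r\mapsto\mathrm{Re}(e^{-i\vartheta}f)$ has maximum $f_{r-1}$ on the sphere, attained at $U_r^*$. It therefore equals $f_{r-1}\,(U_r^*\cdot U_r)$, where the dot is the inner product of $\mathbb R^4$. It follows that

$$
f_r^2\ge f_{r-1}^2\,\xi_r,\qquad \xi_r=(U_r^*\cdot U_r)^2 .
$$

Whatever the earlier gates are, $U_r^*\cdot U_r$ has density $\frac2\pi\sqrt{1-x^2}$. So the $\xi_r$ are independent, $\mathbb E\,\xi_r^{-1/4}\le8/\pi<3$, and $p_\alpha\ge q_\alpha\prod_r\xi_r$. Markov's inequality gives the first claim.

If $\phi$ is a product state, $f$ is complex-linear in $U_r|\phi_r\rangle\in\mathbb C^2$. The same argument then works with $\xi_r=|\langle U_r^*\phi_r|U_r\phi_r\rangle|^2$, which is uniform on $[0,1]$. Finally, $\min(R,\prod_r\xi_r^{-1})\le\prod_r\min(R,\xi_r^{-1})$, and each factor has mean $1+\ln R$. ∎

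**Lemma 3 (recurrence inequality).** *Fix a set $S$ of $s$ qubits, a Pauli string $P$, and $R\ge1$. There are random variables $K,K'\ge0$ such that, simultaneously for all $A$ in the real span of $L_0,\dots,L_l$,*

$$
|\mathrm{Tr}(\tau_SPA)|^2\le2K\,\mathrm{Tr}(\bar\rho A^2)+2K'\|A\|_{\rm op}^2 . \tag{3}
$$

*They satisfy $\mathbb EK\le mR$ and $\mathbb EK'\le3^sR^{-1/4}$. If $\phi$ is a product state, then $\mathbb EK\le m(1+\ln R)^s$.*

*Proof.* Let $\Pi_\alpha$ project onto the complex span of $L_0|\alpha\rangle,\dots,L_l|\alpha\rangle$. This projector is not random, has rank at most $m$, and fixes $A|\alpha\rangle$ for every $A$. Put $t_\alpha=\mathrm{Tr}(\tau_SP\Pi_\alpha P)$. Since $\mathbb E\,\tau_S=2^{-n}\mathbb 1$ and there are $2^n$ basis vectors,

$$
\mathbb E\sum_\alpha t_\alpha\le m. \tag{4}
$$

Call $\alpha$ good if $0<q_\alpha\le Rp_\alpha$, and bad otherwise. Define

$$
K=\sum_{\alpha\ \rm good}t_\alpha\frac{q_\alpha}{p_\alpha},\qquad K'=\sum_{\alpha\ \rm bad}q_\alpha .
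$$

Both $t_\alpha$ and $q_\alpha$ depend only on the gates outside $S$. Conditioning on those gates, Lemma 2, Eq. (4) and $\sum_\alpha q_\alpha=1$ give the stated bounds on the means.

Now expand the trace in (3) in the basis $|\alpha\rangle$. Each term satisfies

$$
|\langle\alpha|\tau_SPA|\alpha\rangle|
=\big|\langle\alpha|\tau_S^{1/2}\,(\tau_S^{1/2}P\Pi_\alpha)\,A|\alpha\rangle\big|
\le\sqrt{q_\alpha t_\alpha}\;\|A|\alpha\rangle\|,
$$

because the operator in parentheses has Hilbert–Schmidt norm $\sqrt{t_\alpha}$. We have $\sum_\alpha p_\alpha\|A|\alpha\rangle\|^2=\mathrm{Tr}(\bar\rho A^2)$. By Cauchy–Schwarz, the good terms therefore contribute at most $\sqrt{K\,\mathrm{Tr}(\bar\rho A^2)}$.

If $Q$ projects onto the bad basis vectors, the remaining terms contribute

$$
|\mathrm{Tr}(Q\tau_SPA)|\le\|Q\tau_S^{1/2}\|_{\rm HS}\,\|\tau_S^{1/2}PA\|_{\rm HS}\le\sqrt{K'}\,\|A\|_{\rm op}.
$$

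Adding the two contributions and squaring proves (3). ∎

*Proof of Theorem 2.* Given $a\in\mathbb R^l$, let $A=a_0\mathbb 1+\sum_{i\ge1}a_iL_i$, with $a_0$ chosen so that $\mathrm{Tr}(\bar\rho A)=0$. Then $\mathrm{Tr}(\bar\rho A^2)=\Gamma[a]$ and $\|A\|_{\rm op}^2\le4l\|a\|^2$.

A Pauli string acting nontrivially on $S_j$ has zero expectation in $\tau_{S_j}$. Hence

$$
b_j\equiv\mathrm{Tr}(\tau_{S_j}L_jA)=a_j+\sum_{i\succeq j,\ i\ne j}\langle\psi|L_jL_i|\psi\rangle\,a_i .
$$

Thus $b=(\mathbb 1+W)a$, where $W$ is strictly triangular for the order $\succeq$ and has entries of modulus at most one.

The $(j,i)$ entry of $(\mathbb 1+W)^{-1}=\sum_r(-W)^r$ is bounded by the number of chains from $j$ to $i$. A chain is determined by an ordered partition of $S_i\setminus S_j$, so there are at most $k^k$ of them. Consequently $a_j^2\le k^{2k}d_j\sum_{i\succeq j}|b_i|^2$.

Apply Lemma 3 to each $b_i$. This gives nonnegative random variables $F_j,G_j$, not depending on $a$, with

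$$
a_j^2\le F_j\,\Gamma[a]+G_j\|a\|^2 \tag{5}
$$

and, for a constant $c_k$,

$$
\mathbb EF_j\le c_kd_j^2\,l\,(1+\ln R)^k,\qquad \mathbb EG_j\le c_kd_j^2\,l\,R^{-1/4}.
$$

Put $F=\sum_iF_i$ and $G=\sum_iG_i$, and note that $\sum_id_i^2\le l^3$. With probability at least $1-\delta$, each of $F_j$, $F$ and $G$ is at most $3/\delta$ times its mean. Choose $R=(c_k'l/\delta)^{40}$. For $c_k'$ large enough, this event implies $G\le\frac12$ and $FG\le\frac12$.

Summing (5) over all indices now gives $\|a\|^2\le2F\,\Gamma[a]$, so $\Gamma$ is invertible. Substituting this into (5) gives $a_i^2\le(F_i+2FG_i)\,\Gamma[a]$ for all $i$ and $a$. Therefore

$$
(\Gamma^{-1})_{jj}\le F_j+1,\qquad \mathrm{Tr}\,\Gamma^{-1}\le F+1 .
$$

Lemma 1 gives $V^{-1}\preceq2\Gamma^{-1}$, which completes the proof. ∎

## 5 Examples

### 5.1 Free spins

Let $H=\sum_vh_vZ_v$ with rationally independent fields, so that $\Delta>0$, and let the family contain all $Z_v$.

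*The IPR does not explain the theorems.* The state $|0\rangle|+\rangle^{\otimes(n-1)}$ has IPR $\sum_\alpha p_\alpha^2=2\cdot2^{-n}$, only twice the minimum. Its TQCM is singular, because $Z_1$ has zero variance at all times. A random product state has IPR $2^{-n}\prod_v(1+z_v^2)$, where the $z_v=\langle Z_v\rangle$ are independent and uniform on $[-1,1]$. This is typically exponentially larger, yet Theorem 1 applies.

*The factor $1/\delta$ is necessary.* The diagonal entry of $V$ for $Z_v$ is $2(1-z_v^2)$. With probability at least $\delta$, the corresponding uncertainty is therefore at least $1/(4\delta)$. Taking the worst site shows that typically $\lambda_{\min}(V)=O(1/n)$.

*The time scale $1/\Delta$ is necessary in the worst case.* Take $h_1>0$ so small that $\Delta=2h_1$, and include $X_1$ and $Y_1$ in the family. For a product state with first Bloch vector $\vec r$, the variance of $\vec r\cdot\vec\sigma_1$ at time $t$ is at most $(\Delta t)^2$. Hence $\lambda_{\min}(V)\le\frac23(\Delta T)^2$. At $h_1=0$ the spectrum is degenerate, and $V$ is singular for every product state.

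### 5.2 A chain on which every product state loses a factor $n$

Let the family consist of all strings of weight one or two supported within three consecutive sites of a chain. Then $l\le21n$ and $d_j\le13$.

**Theorem 3.** *For every $n\ge3$, the span of this family contains a Hamiltonian with $|h_j|\le1$ and $\Delta>0$ such that, for every pure product state and every $T\ge24\pi/\Delta$,*

$$
\max(\chi_{Z_1},\chi_{Z_2})\ge\frac{n-2}{60}.
$$

By Theorem 2, a random product state achieves $O(n\ln^2n)$ for both couplings with constant probability. On this chain, choosing a product state with full knowledge of $H$ improves the larger of the two by at most a factor $O(\ln^2n)$. Matching $\psi_{\rm opt}$ requires entanglement.

*Proof.* The idea is to let two conserved spins select the axis along which all the other spins dephase. Their values are then nearly determined by a macroscopic magnetization. Consider

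$$
H_n=Z_1+\frac{Z_2}{\sqrt2}+X_3+Z_1Y_3+Z_2Z_3+\sum_{v=3}^{n-1}J_v\,\vec\sigma_v\cdot\vec\sigma_{v+1}.
$$

For eigenvalues $s,s'=\pm1$ of $Z_1,Z_2$, put $\vec e=(1,s,s')/\sqrt3$. We call the vectors $|s,s'\rangle\otimes\bigotimes_{v\ge3}|\pm\vec e\,\rangle$, with independent signs, the reference basis.

We first show that the $J_v\in(0,1]$ can be chosen so that $\Delta>0$ and the eigenbasis is arbitrarily close to the reference basis. As in Ref. [9], we add one weakly coupled spin at a time. For $n=3$ the two bases coincide. The levels are $s+s'/\sqrt2\pm\sqrt3$, and rational independence gives $\Delta>0$.

For the inductive step, take the eigenbasis of $H_n$ close to the reference basis. Each $\vec r_\alpha=\langle\alpha|\vec\sigma_n|\alpha\rangle$ is then close to the appropriate $\pm\vec e$, and in particular is nonzero. As $J_n\to0$, first-order degenerate perturbation theory gives the levels $E_\alpha\pm J_n|\vec r_\alpha|+O(J_n^2)$. Their eigenvectors tend to $|\alpha\rangle\otimes|\pm\vec r_\alpha/|\vec r_\alpha|\rangle$.

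For small $J_n$, a triple of new levels whose parents are not all equal has $E-2E'+E''\ne0$, by the inductive hypothesis. A nonconstant triple with a common parent takes exactly two values, so the same holds for it. This completes the induction.

Now take a product state with Bloch vectors $(x_v,y_v,z_v)$. Put $N=n-2$, and let all sums run over $v\ge3$. Let $\bar\rho_0$ be the state dephased in the reference basis. Conditional on $s,s'$, it is a product state with Bloch vectors

$$
\tfrac13(x_v+sy_v+s'z_v)\,(1,s,s').
$$

At least one of $\sum(x_v^2+y_v^2)$ and $\sum(x_v^2+z_v^2)$ is at least $N/2$. The two cases are symmetric under exchanging $(y,s)$ with $(z,s')$, so suppose that $u=\sum(x_v^2+y_v^2)\ge N/2$. Define

$$
O=\frac3u\sum(y_vX_v+x_vY_v).
$$

Its conditional variance is at most $9/u\le18/N$. Its conditional mean is $s+c_0+c_1s'+c_2ss'$, where

$$
c_0=\frac2u\sum x_vy_v,\qquad c_1=\frac1u\sum y_vz_v,\qquad c_2=\frac1u\sum x_vz_v
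$$

all have modulus at most one. Hence $A=Z_1+c_1Z_2+c_2Z_1Z_2-O$ satisfies

$$
\mathrm{Tr}\big(\bar\rho_0(A+c_0)^2\big)\le18/N,\qquad \|A+c_0\|_{\rm op}\le4+3\sqrt2<9 .
$$

Dephasing depends continuously on the basis, uniformly in the state. We can therefore fix the $J_v$ so that $\|\bar\rho-\bar\rho_0\|_1\le2/(81N)$ for all initial states. Then $\Gamma[a]\le20/N$, and Lemma 1 gives $a^{\mathsf T}Va\le60/N$. Since the coefficient of $Z_1$ in $A$ is one, $\chi_{Z_1}\ge N/60$. The symmetric case gives the bound for $Z_2$. ∎

Theorem 3 concerns the TQCM, which samples a long trajectory uniformly in time. It does not constrain protocols that concentrate their measurements at early times.

## 6 Conclusions and outlook

For a nonresonant Hamiltonian and any family of Pauli strings, one layer of random single-qubit gates brings the long-time TQCM of any pure state within a polynomial factor of that of $\psi_{\rm opt}$. For product states and lattice interactions, the worst-case loss on a single coupling is linear in the number of couplings, up to logarithms. The proofs use no property of the eigenvectors, so they apply equally to localized and chaotic systems.

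Three questions remain. First, for lattice families and random product states, our bounds place the worst-case typical value of $\lambda_{\min}(V)$ between $l^{-2}$, up to logarithms, and $l^{-1}$. We have not determined this exponent. Second, equally spaced levels are excluded only through Lemma 1, and a simple spectrum might suffice as $T\to\infty$. Third, $\Delta\le2\|H\|_{\rm op}/(2^n-1)$, so our observation time is exponential. Section 5.1 shows that shortening it requires further assumptions on $H$, and it would be useful to find the weakest ones.

## Appendix A: Details of the time average

We prove Lemma 1. As in finite-time equilibration bounds [12], we group together nearby energy gaps.

We use Selberg's majorant and minorant of an interval [11]. For every $\Omega>0$ there are real integrable functions $g_-\le T^{-1}1_{[0,T]}\le g_+$ such that $\int g_\pm=1\pm2\pi/(\Omega T)$, and $\int g_\pm(t)e^{i\omega t}dt=0$ whenever $|\omega|\ge\Omega$. Take $\Omega=\Delta/2$ and put $\eta=4\pi/(\Delta T)\le1/6$. Then $\int g_\pm=1\pm\eta$ and $\|g_-\|_1\le1+\eta$.

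Shift $A$ by a constant so that $\mathrm{Tr}(\bar\rho A)=0$. Distinct levels differ by at least $\Delta$, so

$$
\int g_\pm\,\langle A^2\rangle_t\,dt=(1\pm\eta)\,\Gamma[a].
$$

With Eq. (1), this gives $a^{\mathsf T}Va\le2(1+\eta)\Gamma[a]\le3\Gamma[a]$.

For the lower bound, write $\langle A\rangle_t=\sum_ez_ee^{i\omega_et}$. Here $e=(\alpha,\beta)$ runs over ordered pairs of distinct indices, and $\omega_e=E_\alpha-E_\beta$. With $s_e=(p_\alpha+p_\beta)/2$ and $A_e=\langle\alpha|A|\beta\rangle$, we have

$$
|z_e|\le s_e|A_e|,\qquad\sum_es_e|A_e|^2\le\Gamma[a].
$$

If two distinct ordered pairs share an index, their frequencies differ by a level difference or by an expression $\pm(E_\alpha-2E_\beta+E_\gamma)$. In either case the difference has modulus at least $\Delta$.

Write $e\sim e'$ when $|\omega_e-\omega_{e'}|<\Delta/2$. For fixed $e$, the pairs $e'\sim e$ are therefore disjoint, and $\sum_{e'\sim e}s_{e'}\le\frac12$. Using $2|A_e||A_{e'}|\le|A_e|^2+|A_{e'}|^2$, we obtain

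$$
\Big|\int g_-\langle A\rangle_t^2\,dt\Big|
\le(1+\eta)\sum_{e\sim e'}s_es_{e'}|A_e||A_{e'}|
\le\frac{1+\eta}2\,\Gamma[a].
$$

The integrand of (1) is nonnegative, so replacing the uniform weight by $g_-$ can only decrease the integral. Hence

$$
a^{\mathsf T}Va\ge\big(2(1-\eta)-(1+\eta)\big)\Gamma[a]\ge\tfrac12\Gamma[a].\qquad∎
$$

## Appendix B: Details for arbitrary Pauli strings

We prove Theorem 1. Erasing the whole support of a long string is too costly in Lemma 3, so we recover each coefficient while erasing only $O(\ln(2l/\delta))$ qubits at a time.

The scheme is adapted from classical population recovery. The separation into near and far strings, with Möbius inversion on the near ones, follows Refs. [13, 14]. The truncated inversion plays the role of the robust local inverse of Ref. [15]. We prove everything that we use.

**Decay with the weight.** Put $\theta=5/6$. If a Pauli string $P$ has weight $x$, averaging over the gates gives

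$$
\mathbb E|\langle\psi|P|\psi\rangle|^2=3^{-x}\sum_{P'}\langle\phi|P'|\phi\rangle^2\le(2/3)^x\le\theta^{2x}. \tag{6}
$$

The sum is over strings with the same support as $P$. It is at most $2^x$ times the purity of $\phi$ on that support.

**A truncated inversion.** Let $w$ be the least positive integer with $25m^2(10/11)^{2w}\le\delta/12$. Then $w=O(\ln(2l/\delta))$. Let $\zeta$ be binomial with parameters $w$ and $1/6$, and put $\pi_r=\Pr(\zeta\ge r)$. For integers $x\ge1$, define

$$
\mu(x)=\sum_{r=0}^w(-1)^r\pi_r\binom xr=\mathbb E\Big[(-1)^\zeta\binom{x-1}\zeta\Big].
$$

Its generating function is

$$
\sum_{x\ge1}\mu(x)z^x=\frac z{1-z}\,\mathbb E\Big(\frac{-z}{1-z}\Big)^{\zeta}=\frac z{1-z}\Big(\frac{\theta-z}{1-z}\Big)^w .
$$

On the circle $|z|=\theta$ we have $|z/(1-z)|\le5$ and $|(\theta-z)/(1-z)|\le2\theta/(1+\theta)=10/11$. Cauchy's estimate gives

$$
|\mu(x)|\,\theta^x\le5(10/11)^w. \tag{7}
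$$

**Reading the coefficients.** For $0\le i,j\le l$, let $S_{ji}$ be the support of $L_jL_i$. Let $\mathcal D_j$ consist of the sets of size at most $w$ that lie inside some $S_{ji}$ with $|S_{ji}|\le30w$. This family contains the empty set and has at most $m2^{30w}$ members. Define

$$
D_j=\sum_{S\in\mathcal D_j}(-1)^{|S|}\pi_{|S|}\Big(\prod_{v\in S}(\mathrm{id}-\mathcal E_v)\Big)(\rho)=\sum_{|S|\le w}c_{jS}\,\tau_S .
$$

The coefficients $c_{jS}$, obtained by expanding the products, are not random. They satisfy $\sum_S|c_{jS}|\le\Lambda\equiv m2^{31w}$.

The map $\mathrm{id}-\mathcal E_v$ is self-adjoint. It fixes the strings that act nontrivially on $v$ and annihilates the others. Therefore

$$
M_{ji}\equiv\mathrm{Tr}(D_jL_jL_i)=\mu_{ji}\,\langle\psi|L_jL_i|\psi\rangle,\qquad
\mu_{ji}=\sum_{S\in\mathcal D_j,\ S\subseteq S_{ji}}(-1)^{|S|}\pi_{|S|}.
$$

In particular $M_{jj}=1$. For $i\ne j$, put $x=|S_{ji}|\ge1$. If $x\le30w$, then $\mu_{ji}=\mu(x)$ and (7) applies. If $x>30w$, then

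$$
|\mu_{ji}|\,\theta^x\le\theta^x\sum_{r\le w}\binom xr\le10^w(1.1\,\theta)^x\le\big(10\,(11/12)^{30}\big)^w\le(10/11)^w .
$$

Combining both cases with (6) gives $\mathbb E\|M-\mathbb 1\|_{\rm HS}^2\le\delta/12$. Thus $\|M-\mathbb 1\|_{\rm op}\le\frac12$, except with probability at most $\delta/3$.

**Conclusion.** On this event, every $A=\sum_{i=0}^la_iL_i$ with $a\in\mathbb R^m$ satisfies

$$
\|a\|^2\le4\|Ma\|^2\le4\Lambda\sum_{j,S}|c_{jS}|\,|\mathrm{Tr}(\tau_SL_jA)|^2\le F\,\mathrm{Tr}(\bar\rho A^2)+G\|a\|^2 .
$$

The last step uses Lemma 3 and $\|A\|_{\rm op}^2\le m\|a\|^2$. The resulting variables $F,G\ge0$ do not depend on $a$, and

$$
\mathbb EF\le8m^2\Lambda^2R,\qquad\mathbb EG\le8m^2\Lambda^23^wR^{-1/4}.
$$

Choose $R=(48m^2\Lambda^23^w/\delta)^4$. Each of the inequalities $G\le\frac12$ and $F\le24m^2\Lambda^2R/\delta$ then fails with probability at most $\delta/3$. With probability at least $1-\delta$, we conclude that for all $a$

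$$
\mathrm{Tr}(\bar\rho A^2)\ge\frac{\delta}{48m^2\Lambda^2R}\,\|a\|^2 .
$$

Choosing $a_0$ so that $\mathrm{Tr}(\bar\rho A)=0$ shows that the prefactor is a lower bound on $\lambda_{\min}(\Gamma)$. Since $w=O(\ln(2l/\delta))$, the prefactor is at least $2(\delta/2l)^C$ for an absolute constant $C$. No property of the basis has been used. Lemma 1 gives the bound for $V$. ∎

## Appendix C: Details of the number of shots

We prove the corollary using the linear estimator of Ref. [2], with tomography replaced by two-copy measurements of swap-test type [16]. By Theorem 1, $\lambda_{\min}(V)\ge\lambda\equiv(\delta/4l)^C$ with probability at least $1-\delta/2$. Put $\kappa=\varepsilon\lambda/(6l^{3/2})$ and $t_0=\kappa/(4l^2)$. In each shot, draw $t$ uniformly from $[0,T]$.

On $\rho(t)\otimes\rho(t)$, the observable $\{L_i,L_j\}\otimes\mathbb 1-2L_i\otimes L_j$ has norm at most $4$ and mean $V_{ij}$. On $\rho(t)\otimes\rho(t+t_0)$, the observable $i[L_j\otimes\mathbb 1,\mathrm{SWAP}]/t_0$ has norm at most $2/t_0$ and mean

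$$
B_j=t_0^{-1}\,\mathbb E_t\,\mathrm{Tr}\big(-i[L_j,\rho(t)]\,\rho(t+t_0)\big).
$$

Since $\|H\|_{\rm op}\le l$, the state $\rho(t+t_0)$ equals $\rho(t)-it_0[H,\rho(t)]$ up to a remainder of trace norm at most $2t_0^2l^2$. Also $\mathrm{Tr}([L_j,\rho(t)]\rho(t))=0$. Hence $|B_j-(Vh)_j|\le4t_0l^2=\kappa$.

By Hoeffding's inequality, $\mathrm{poly}(l,1/\varepsilon,1/\delta)$ shots give estimates $\hat V$ and $\hat B$ with all entries accurate to $\kappa$, except with probability $\delta/2$. Then $\|\hat V-V\|_{\rm op}\le l\kappa\le\lambda/2$, and $\hat h=\hat V^{-1}\hat B$ satisfies

$$
\|\hat h-h\|\le\frac2\lambda\,\|\hat B-\hat Vh\|\le\frac2\lambda\big(2\kappa\sqrt l+\kappa\,l^{3/2}\big)\le\varepsilon.\qquad∎
$$
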